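# Conservative Exploration for Any Learner via Mid-Episode Handover

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative agent must perform almost as well as a baseline policy at all times. The usual way to make a learner conservative is to run the baseline in its place whenever safety cannot be certified, at a cost inversely proportional to the allowed slack $\alpha$. We show that the baseline is not the best policy to fall back on. We construct a behavior policy that hands control to the learner in the middle of an episode, when a running likelihood ratio reaches a threshold. It supplies exactly on-policy trajectories at any chosen rate. It never uses the dynamics, yet in every MDP it is as close to the baseline in total variation as the best sampler that knows them. Under a bounded Rényi divergence of order $1+\epsilon$, it reduces the slowdown of the learner from order $1/\alpha$ to $\alpha^{-1/(1+\epsilon)}$. We then build a wrapper that makes any learner conservative, even at $\alpha=0$, and prove that its regret is minimax optimal up to logarithms. In an intermediate range of $\alpha$, no algorithm that only mixes the baseline with the learner's policies attains this regret, whatever off-policy evaluation method it uses.

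## 1 Introduction

Many systems on which one would like to run Reinforcement Learning (RL) already have a trusted policy. *Conservative exploration* [2, 3] requires the cumulative performance of the agent to stay above a fraction $1-\alpha$ of that of this baseline.

Daoudi et al. [1] study the problem for stochastic policies whose trajectory distributions are within bounded Rényi divergence of each other. They also propose a general schema. An arbitrary learner suggests a policy, an off-policy evaluation (OPE) method checks it, and the baseline is run if the check fails. They note that the learner should be off-policy in order to profit from the baseline's trajectories. The regret bound of their algorithm COPTIMIST still contains a term proportional to $1/\alpha$, as does the reduction of Yang et al. [4], which assumes no overlap between policies. This suggests a question:

*How much of an arbitrary learner's exploration can be hidden inside the randomness of the baseline, and what should be run in place of the baseline to hide it?*

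We answer in two steps. First, we give a sampler that produces exact trajectories of a target policy at the smallest possible distance from the baseline (Thm. 3.1). Second, we determine up to logarithms the minimax conservative regret as a function of the learner's regret curve, the tail of the likelihood ratio and $\alpha$ (Thms. 4.1 and 4.2). For a learner with regret $\sqrt K$ over $K$ episodes and a bounded $\chi^2$ divergence, the answer is

$$\widetilde\Theta\Big(\sqrt K+\min\big\{\alpha^{-1},\ \sqrt K\,\alpha^{-1/4},\ K^{3/4}\big\}\Big).$$

The reduction in [4] gives only the first term of the minimum. The second cannot be attained within the schema of [1].

**Related Work.** Yang et al. [4] complement their reduction with a $1/\alpha$ lower bound. Their argument treats the non-baseline episodes as a stand-alone learner, so it does not account for what the baseline reveals. Importance sampling exploits this information in [6, 7], with guarantees that depend on the size or dimension of the policy class. Ours depend on the class only through the learner's regret and the likelihood ratio. Certifying the budget by a martingale appears in [5], and learning from baseline data until an improvement is certified appears in [8]. Safe one-step logging policies are designed in [9], and [10] clips the likelihood ratio to a safe policy. The tabular algorithms of [11, 12] switch policies within an episode on the basis of value estimates.

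Feeding a learner with logged data by rejection sampling is a standard way to evaluate it [13, 14]. With an unbounded likelihood ratio this is only approximate, and Block and Polyanskiy [15] determine its worst-case error. Our passive trials use this technique. The closest relative of our sampler is block verification for speculative decoding [16], which uses a similar running ratio and residual distributions. That method verifies a sequence already drawn from a fixed proposal, whereas we design the proposal online. Our lower bound uses Shamir's secret sharing [17].

## 2 Notation

We consider an MDP with horizon $H$ and arbitrary state and action spaces. A trajectory $\tau$ lists the states, actions and rewards of an episode, and its return is $f(\tau)\in[0,1]$. A policy $\pi$ may depend on the history $x_h$ of the episode up to the $h$-th state. It induces a trajectory law $q_\pi$ and has value $J(\pi)=\mathbb E_{q_\pi}f$. A mixture of policies is a policy, and its value is the average value, as for the hyperpolicies of [1].

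We write action distributions as densities with respect to a common measure. Then $q_\pi(\tau)=\prod_h\pi(a_h|x_h)$ is a density with respect to a measure that depends on the unknown dynamics but not on $\pi$.

The baseline $\pi_b$ has law $q_b$ and value $J_b$. As in [1], $\pi_b$ and $J_b$ are known. For $\alpha\in[0,1]$, set $\alpha_b=\alpha J_b$. The deployed policies $\pi_1,\dots,\pi_K$ satisfy the conservative condition if

$$\sum_{l=1}^k\big(J(\pi_l)-J_b+\alpha_b\big)\ge0\qquad\text{for all }k\le K. \tag{1}$$

We call the $l$-th summand the *surplus* of episode $l$. For a class $\Pi\ni\pi_b$, let $J^\star=\sup_{\Pi}J$, $\Delta_b=J^\star-J_b$ and $R(K)=\sum_{l\le K}(J^\star-J(\pi_l))$.

For $T>0$, the hockey-stick divergence is

$$E_T(q\|q')=\int(q-Tq')_+=\sup_A\{q(A)-Tq'(A)\}.$$

The total variation distance is $\mathrm{TV}=E_1$. The exponentiated Rényi divergence is defined by $d_{1+\epsilon}(q\|q')^\epsilon=\int q^{1+\epsilon}q'^{-\epsilon}$. Since $(w-T)_+\le w^{1+\epsilon}/T^\epsilon$ for $w\ge0$,

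$$E_T(q\|q')\le\big(d_{1+\epsilon}(q\|q')/T\big)^\epsilon. \tag{2}$$

## 3 Conservative Sampling of On-Policy Trajectories

Suppose that a learner asks for a trajectory of $\pi$, and that we may spend $T\ge1$ episodes on average to supply one. The usual solution runs $\pi$ with probability $1/T$ and $\pi_b$ otherwise. Its distance from the baseline is $\mathrm{TV}(q_\pi,q_b)/T$. If $q_\pi/q_b$ is unbounded, as it is for Gaussians with different means and equal covariance, no mixture with less weight on $\pi$ dominates $q_\pi/T$. Rejection sampling from such a mixture therefore cannot do better.

However, the baseline already produces most trajectories of $\pi$ often enough. Only those with $q_\pi/T>q_b$ need extra mass. The difficulty is that membership in this set is known only at the end of the episode, and its probability depends on the dynamics. Alg. 1 resolves this with one scalar of memory.

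---
**Algorithm 1** HANDOVER$(\pi,T)$

Set $z_1=1/T$. For $h=1,\dots,H$:

1. Writing $\pi$ and $\pi_b$ for the action densities at $x_h$, set
$$\lambda_h=\frac{1-z_h}{\int(\pi_b-z_h\pi)_+},\qquad \mu(\cdot|x_h)=z_h\pi+\lambda_h(\pi_b-z_h\pi)_+,$$
with $\lambda_h=0$ if $z_h=1$.
2. Play $a_h\sim\mu(\cdot|x_h)$ and set $z_{h+1}=z_h\,\pi(a_h|x_h)/\mu(a_h|x_h)$.

Accept the trajectory with probability $z_{H+1}$.

---

If $z_h\pi\le\pi_b$ at every action, then $\mu=\pi_b$. Otherwise $\mu$ raises the probability of just those actions at which the inequality fails. Drawing one of them sets $z$ to $1$, and from then on $\mu=\pi$. We call the event $\mathcal H=\{z_{H+1}=1\}$ a *handover*.

**Policy Space.** Each step needs one integral over actions. It is a finite sum for discrete actions and has a closed form in the normal distribution function for Gaussians with equal covariance. For hyperpolicies, the algorithm has a single step whose action is the policy parameter.

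### 3.1 Theoretical Guarantees

**Theorem 3.1.** *For every MDP, all policies $\pi,\pi_b$ and all $T\ge1$, the policy $\mu$ of Alg. 1 satisfies*

$$q_\pi/T\ \le\ q_\mu\ \le\ \max\{q_\pi/T,\ q_b\}. \tag{3}$$

*Moreover:*

*(i) The trajectory is accepted with probability $1/T$, and given acceptance its law is $q_\pi$.*

*(ii) $\mathrm{TV}(q_\mu,q_b)=E_T(q_\pi\|q_b)/T\le q_\mu(\mathcal H)\le 2E_{T/2}(q_\pi\|q_b)/T$.*

*(iii) Consider any procedure, possibly knowing the MDP, that runs adaptively chosen policies $\mu_1,\dots,\mu_N$ up to a stopping time with $\mathbb EN\le T$. If it outputs one of the observed trajectories and the output has law $q_\pi$, then*

$$\mathbb E\sum_{l\le N}\mathrm{TV}(q_{\mu_l},q_b)\ge E_T(q_\pi\|q_b).$$

*Repeating Alg. 1 until it accepts attains this bound with equality.*

The proof is in App. A. Ignorance of the dynamics thus costs nothing, at any horizon.

If the learner's policies satisfy $d_{1+\epsilon}(q_\pi\|q_b)\le v$ and $\alpha_b>0$, then by (2) the choice

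$$T=(v^\epsilon/\alpha_b)^{1/(1+\epsilon)}$$

gives $\mathrm{TV}(q_\mu,q_b)\le\alpha_b$. Every episode then has nonnegative surplus, with certainty and without any OPE. The mean of every other $[0,1]$-valued function of the trajectory also stays within $\alpha_b$ of its baseline value. A learner that receives only the accepted trajectories behaves exactly as if it were running alone.

## 4 Extension to Regret Minimization

To have small regret, the agent must eventually leave the baseline. We also want to avoid knowing the divergence, which [1] identifies as an obstacle in practice. We meet both needs with *trials*, which train copies of the learner at different values of $T$ while counting handovers.

Fix $\delta\in(0,1/8]$ and let $L=\lceil\log(4K/\delta)\rceil$, so that $L\ge4$.

**Trials.** The trial $(k,T)$ starts a fresh copy of the learner and sets $n=kT$. It is *active* if $\alpha_bn\ge8L$ and *passive* otherwise. It first runs $\pi_b$ for $n$ episodes and then performs $n$ rounds. In round $l$, let $\rho_l$ be the policy that the copy currently requests.

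- An active trial runs HANDOVER$(\rho_l,T)$. Once it has seen $\lfloor\alpha_bn/4\rfloor$ handovers, it runs $\pi_b$ and rejects in all remaining rounds.
- A passive trial runs $\pi_b$ and accepts with probability $\min\{1,q_{\rho_l}(\tau)/(Tq_b(\tau))\}$.

Only accepted trajectories are given to the copy. The trial returns the uniform mixture $\bar\rho$ of $\rho_1,\dots,\rho_n$ and the certificate

$$\underline J=\frac1k\sum_{\text{accepted }\tau}f(\tau)-2\sqrt{L/k}.$$

The *schedule* lists the pairs $(k,T)=(2^iL,2^{i'})$, $i,i'\ge0$, by increasing $i+i'$, and repeats each pair $2L$ times.

---
**Algorithm 2** Conservative Agent through Handover

Start a main copy of the learner. Set $W=0$, $j=0$, $\hat\pi=\pi_b$ and $\hat A=0$. In each episode:

- If $W-\sqrt{jL}\ge1$, play a *live* episode. Run the policy of the main copy and give it the trajectory $\tau$. Add $f(\tau)-J_b+\alpha_b$ to $W$ and $1$ to $j$.
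- Otherwise play a *fallback* episode. These alternate between two types, starting with the first:
  1. Run the incumbent $\hat\pi$ and add $\hat A+\alpha_b$ to $W$.
  2. Advance the schedule by one episode. If a trial ends with $\underline J-J_b>\hat A$, set $\hat\pi=\bar\rho$ and $\hat A=\underline J-J_b$.

---

### 4.1 Theoretical Guarantees

The following assumptions are used only to bound the regret. The algorithm knows neither $\eta$ nor $\psi$.

**Assumption 1.** *The learner requests policies in $\Pi$. When run alone, with probability at least $1-\delta$ its regret after $k$ episodes is at most $k\eta(k)$ for all $k\le K$. Here $\eta:(0,\infty)\to(0,1]$ is nonincreasing, $\eta(1)=1$, and $\sqrt k\,\eta(k)$ is nondecreasing.*

**Assumption 2.** *There is a continuous nonincreasing $\psi:[4,\infty)\to[0,1]$ such that $E_T(q_\pi\|q_b)\le\psi(T)$ for all $\pi\in\Pi$ and $T\ge4$.*

Asm. 1 covers the rates $\eta(k)=\min\{1,(C/k)^\beta\}$ with $C\ge1$ and $0<\beta\le1/2$. Asm. 2 always holds with $\psi=1$. Let $\bar\alpha=\alpha_b+1/K$ and

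$$T^\star=\min\big\{T\ge4:\ \min\{\psi(T),\eta(K/T)\}\le\bar\alpha T\big\}. \tag{4}$$

**Theorem 4.1.** *For every MDP, every learner and every $\alpha\in[0,1]$, Alg. 2 satisfies (1) with probability at least $1-\delta$. Under Asm. 1 and 2, with probability at least $1-3\delta$,*

$$R(K)\le c\,L^{7/2}\,K\,\eta(K/T^\star),$$

*where $c$ is a numerical constant.*

The quantity $K\eta(K/T^\star)$ is the regret bound of the learner slowed down by the factor $T^\star$. The next result shows that this factor is optimal.

Call an algorithm *proper* if it deploys only mixtures of policies in $\Pi$. This includes COPTIMIST and every instance of the schema of [1] whose learner stays in $\Pi$. Define

$$T^\circ=\min\big\{T\ge4:\ \psi(T)\le T/K\ \text{ or }\ \eta(K/T)\le\bar\alpha T\big\}\ \ge\ T^\star .$$

**Theorem 4.2.** *Fix $K,\alpha,\delta,\eta,\psi$ as above, and let $J_b=1/2$. For each statement below there are a class $\Pi$, a learner and a finite family of finite MDPs satisfying Asm. 1 and 2 for which it holds, with a numerical constant $c'>0$.*

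*(a) Every algorithm that satisfies (1) with probability at least $7/8$ on each MDP of the family has $R(K)\ge c'K\eta(K/T^\star)/L$ with probability at least $1/2$ on one of them.*

*(b) For proper algorithms, the same holds with $T^\circ$ in place of $T^\star$.*

The algorithms in Thm. 4.2 may know the family and need not use the learner.

**Proof sketch.** For Thm. 4.1, a trial with $T\approx T^\star$ reproduces a stand-alone run of the learner with constant probability. Unless $\Delta_b$ is already small, it certifies an advantage of $\Delta_b/2$, and the incumbent then pays for the exploration of the main copy. When $\eta$ attains the minimum in (4), the slack alone pays for it. For Thm. 4.2, we split the identity of the optimal policy into shares, which are revealed by a costly action that the baseline rarely takes. Condition (1) prevents the agent from collecting enough of them. Full proofs are in App. B and C.

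## 5 Examples

Let the learner have regret $\sqrt{Ck}$ with $C\ge1$, so that $\eta(k)=\min\{1,\sqrt{C/k}\}$.

**Bounded Rényi divergence.** Suppose that $d_{1+\epsilon}\le v$ between any two policies of $\Pi$, with $\epsilon\in(0,1]$ fixed. By convexity, this is equivalent to Assumption 2 of [1]. By (2) we may take $\psi(T)=\min\{1,(v/T)^\epsilon\}$. Solving (4) gives regret

$$\widetilde O\left(\min\left\{K,\ \sqrt{CK}+\min\Big\{\frac C{\bar\alpha},\ \sqrt{CK}\Big(\frac{v^\epsilon}{\bar\alpha}\Big)^{\frac1{2+2\epsilon}}\Big\}\right\}\right). \tag{5}$$

For $v\ge8$ this is tight under the Rényi assumption itself (App. C.2). For $\epsilon=1$ and constant $C$ and $v$, the worst-case rates up to logarithms are as follows.

| Slack $\alpha_b$ | Bound of [4] | Lower bound, proper algorithms | Alg. 2 (optimal) |
|---|---|---|---|
| $K^{-1/2}$ | $K^{1/2}$ | $K^{1/2}$ | $K^{1/2}$ |
| $K^{-3/4}$ | $K^{3/4}$ | $K^{3/4}$ | $K^{11/16}$ |
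| $0$ | $K$ | $K^{3/4}$ | $K^{3/4}$ |

For a fixed gap $\Delta_b>0$, App. B also gives

$$R(K)\le\sqrt{CK}+\widetilde O\left(\frac C{\Delta_b}\min\Big\{\Big(\frac{v^\epsilon}{\alpha_b}\Big)^{\frac1{1+\epsilon}},\ v\Big(\frac C{\Delta_b^2}\Big)^{\frac1\epsilon}\Big\}\right). \tag{6}$$

The additive terms in [1, 4] diverge as $1/\alpha$ when $\alpha\to0$. This one stays bounded.

**Gaussian policies.** Suppose that all policies are Gaussian with covariance $\Sigma$, and that their means satisfy $\sum_h\|m_\pi(x_h)-m_b(x_h)\|^2_{\Sigma^{-1}}\le G^2$ on every trajectory. With one step, this includes Gaussian hyperpolicies with bounded means, as used in the experiments of [1]. The Gaussian moment generating function, applied step by step, gives $d_{1+\epsilon}\le e^{(1+\epsilon)G^2/2}$ for every $\epsilon>0$.

Taking $\epsilon=\sqrt{2\log(1/u)}/G$ in (2) shows that $E_T/T\le u$ at $T=e^{G\sqrt{2\log(1/u)}}$, for $u\in(0,1)$. Fix $G$. With $u=\alpha_b$, Alg. 1 is safe in every episode at a slowdown smaller than any power of $1/\alpha_b$. With $u=1/K$, Alg. 2 has regret $\sqrt C\,K^{1/2+o(1)}$ even at $\alpha=0$.

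## 6 Conclusion

A learner need not be off-policy to benefit from a stochastic baseline. Handing over control within the episode gives it exact trajectories at the least possible distance from the baseline, and leads to the optimal conservative regret up to logarithms. The optimality of the sampler holds in every MDP. That of the regret is a worst case over problems described by $\eta$ and $\psi$, so a method tailored to a small policy class may do better. We have not optimized the logarithmic factors or run experiments.

## References

[1] P. Daoudi, M. Formoso, O. Gaizi, A. Azize, and E. Garcelon. Conservative exploration for policy optimization via off-policy policy evaluation. arXiv:2312.15458, 2023.

[2] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.

[3] E. Garcelon, M. Ghavamzadeh, A. Lazaric, and M. Pirotta. Conservative exploration in reinforcement learning. In *AISTATS*, 2020.

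[4] Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, and S. S. Du. A reduction-based framework for conservative bandits and reinforcement learning. In *ICLR*, 2022.

[5] E. Garcelon, M. Ghavamzadeh, A. Lazaric, and M. Pirotta. Improved algorithms for conservative exploration in bandits. In *AAAI*, 2020.

[6] M. Papini, A. M. Metelli, L. Lupo, and M. Restelli. Optimistic policy optimization via multiple importance sampling. In *ICML*, 2019.

[7] A. M. Metelli, M. Papini, P. D'Oro, and M. Restelli. Policy optimization as online learning with mediator feedback. In *AAAI*, 2021.

[8] R. Jagerman, I. Markov, and M. de Rijke. Safe exploration for optimizing contextual bandits. arXiv:2002.00467, 2020.

[9] R. Zhu and B. Kveton. Safe data collection for offline and online policy learning. arXiv:2111.04835, 2021.

[10] D. Prinster, C. Fannjiang, J. W. Park, K. Cho, A. Liu, S. Saria, and S. Stanton. Conformal policy control. arXiv:2603.02196, 2026.

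[11] D. Li, R. Huang, C. Shen, and J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. In *ICML*, 2023.

[12] W. Xu, J. Y. Ma, K. Xu, H. Bastani, and O. Bastani. Uniformly conservative exploration in reinforcement learning. arXiv:2110.13060, 2021.

[13] M. Dudík, D. Erhan, J. Langford, and L. Li. Sample-efficient nonstationary policy evaluation for contextual bandits. In *UAI*, 2012.

[14] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. In *AAAI*, 2016.

[15] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In *COLT*, 2023.

[16] Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami, and A. T. Suresh. Block verification accelerates speculative decoding. In *ICLR*, 2025.

[17] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

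# Appendix

## A Proof of Theorem 3.1

Since $\int(\pi_b-z_h\pi)_+\ge1-z_h$, we have $\lambda_h\in[0,1]$, and $\mu(\cdot|x_h)$ is a probability density. Since $\mu\ge z_h\pi$, every $z_h$ lies in $[0,1]$. If $q_\pi(\tau)>0$, induction gives $z_h>0$ and $\mu(a_h|x_h)>0$ for all $h$. Thus $q_\pi$ vanishes wherever $q_\mu$ does, and (3) is trivial there. On $\{q_\mu>0\}$ the updates telescope to

$$z_{H+1}\,q_\mu=q_\pi/T. \tag{7}$$

This proves (i) and the left inequality of (3).

On $\mathcal H$, (7) gives $q_\mu=q_\pi/T$. Outside $\mathcal H$, every $z_{h+1}$ is below $1$, because the value $1$ is absorbing. Hence $\mu(a_h|x_h)>z_h\pi(a_h|x_h)$, which forces $\pi_b(a_h|x_h)>z_h\pi(a_h|x_h)$. As $\lambda_h\le1$, it follows that $\mu(a_h|x_h)\le\pi_b(a_h|x_h)$. Multiplying over $h$ gives $q_\mu\le q_b$ outside $\mathcal H$, which completes (3).

By (3), $(q_\mu-q_b)_+=(q_\pi/T-q_b)_+$. This function is at most $q_\mu$ and vanishes outside $\mathcal H$. Integrating gives the equality and the first inequality in (ii). Next, $q_\mu(\mathcal H^c)\le q_b(\mathcal H^c)$ implies $q_b(\mathcal H)\le q_\mu(\mathcal H)$, while $q_\pi(\mathcal H)=Tq_\mu(\mathcal H)$. Therefore

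$$E_{T/2}(q_\pi\|q_b)\ge q_\pi(\mathcal H)-\tfrac T2q_b(\mathcal H)\ge\tfrac T2q_\mu(\mathcal H).$$

For (iii), the event $\{N\ge l\}$ is determined before episode $l$. So for every set $A$ of trajectories,

$$q_\pi(A)\le\mathbb E\sum_{l\le N}\mathbf 1\{\tau_l\in A\}=\mathbb E\sum_{l\le N}q_{\mu_l}(A)\le Tq_b(A)+\mathbb E\sum_{l\le N}\mathrm{TV}(q_{\mu_l},q_b).$$

Take the supremum over $A$. Repeating Alg. 1 uses $T$ episodes on average, so (ii) gives equality. ∎

## B Regret Analysis of Algorithm 2

The main copy and each trial use only their own episodes. We may therefore generate them independently in advance, completing those cut off by the horizon. Set $\tilde\eta=9\sqrt L\,\eta$. Asm. 1 implies that $k\eta(k)$ is nondecreasing, that $\eta(k)\ge k^{-1/2}$ for $k\ge1$, and that $\eta(k/t)\le\sqrt t\,\eta(k)$ for $t\ge1$.

### B.1 Confidence bounds

**Lemma B.1.** *With probability at least $1-\delta$, the following statements hold, and they imply (1).*

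1. *For every $j\le K$, the sum of the first $j$ live returns is within $\sqrt{jL}$ of the sum of the corresponding values.*
2. *Each of the first $K$ trials has $\underline J\le J(\bar\rho)$.*
3. *In each of these trials, the cumulative surplus is always nonnegative.*

*Proof.* By the Azuma–Hoeffding inequality, the first statement fails with probability at most $2Ke^{-2L}$.

In a trial, let $X_l\in[0,1]$ be the return of round $l$ if it is accepted, and $0$ otherwise. Its conditional mean is at most $J(\rho_l)/T$ in both kinds of trial, and these bounds sum to $kJ(\bar\rho)$. For $t\in(0,1]$, we have $\mathbb E[e^{tX_l}\mid\text{past}]\le e^{(t+t^2)J(\rho_l)/T}$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_lX_l\le(1+t)kJ(\bar\rho)+L/t.$$

Taking $t=\sqrt{L/k}\le1$ gives $\underline J\le J(\bar\rho)$.

A passive trial runs only $\pi_b$. In an active trial, let $Y_l$ indicate a handover in round $l$, and let $p_l$ be its conditional mean. Since $\mathbb E[e^{-Y_l}\mid\text{past}]\le e^{-p_l/2}$, with probability at least $1-e^{-L}$,

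$$\sum_lp_l\le2\sum_lY_l+2L\le\alpha_bn.$$

By Thm. 3.1(ii), round $l$ has value at least $J_b-p_l$. The first $n$ episodes of the trial earn the surplus $\alpha_bn$, which covers these losses. The total failure probability is at most $4Ke^{-L}\le\delta$.

By the first two statements, the cumulative surplus of the live and incumbent episodes is always at least $W-\sqrt{jL}$. An incumbent episode cannot decrease it. A live episode starts only when it is at least $1$, and decreases it by at most $1$. So it stays nonnegative, and the third statement gives (1). ∎

### B.2 Success of a trial

**Lemma B.2.** *Under Asm. 1 and 2, let $(k,T)$ be a scheduled pair with $k\le K$, $T\ge8$ and*

$$\psi(T/2)\le\frac1{16k}+\frac{\alpha_bT}{64L}. \tag{8}$$

*Then the trial returns $\underline J\ge J^\star-\tilde\eta(k)$ with probability at least $1/2$.*

*Proof.* In an *ideal* trial, each round independently gives the copy an on-policy trajectory with probability $1/T$. We couple the real trial with the ideal one so that their accepted trajectories differ with probability at most $1/4$.

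In a passive round, the accepted trajectories have sub-density $\min\{q_b,q_{\rho_l}/T\}$ in place of $q_{\rho_l}/T$. The missing mass is at most $\psi(T)/T$. The coupling therefore fails with probability at most $k\psi(T)\le1/16+1/8$, by (8) and $\alpha_bn<8L$.

An active trial without its cap is ideal, by Thm. 3.1(i). By Thm. 3.1(ii), (8) and $\alpha_bn\ge8L$, its expected number of handovers is at most

$$2k\psi(T/2)\le\frac18+\frac{\alpha_bn}{32L}\le\frac{\alpha_bn}{32}.$$

The cap is at least $\alpha_bn/8$, so it is reached with probability at most $1/4$.

In the ideal trial, the number of acceptances has mean $k$ and variance at most $k$. By Chebyshev's inequality it is at least $k-4\sqrt k$, except with probability $1/16$. Extend the run of the copy to $k$ episodes if necessary. By Asm. 1 and Chebyshev's inequality for martingales, its first $k$ returns sum to at least $kJ^\star-k\eta(k)-2\sqrt k$, except with probability $\delta+1/16$. Outside these events,

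$$\underline J\ge J^\star-\eta(k)-6/\sqrt k-2\sqrt{L/k}\ge J^\star-\tilde\eta(k).$$

The failure probabilities sum to at most $1/4+1/8+\delta\le1/2$. ∎

### B.3 Proof of Theorem 4.1

Lemma B.1 proves the first claim. For the regret, work on its event and on that of Asm. 1 for the main copy. Let $N$ be the number of fallback episodes, and let

$$D=1+\max_{1\le j\le K}\,j\big(\tilde\eta(j)-\Delta_b\big)_+\le2K\tilde\eta(K).$$

The live episodes contribute at least $j\Delta_b-j\eta(j)-2\sqrt{jL}\ge1-D$ to $W-\sqrt{jL}$. So at the start of any fallback episode, the incumbent has contributed less than $D$. At least $(N-1)/2$ incumbent episodes precede the last fallback episode, which gives

$$\alpha_bN\le3D. \tag{9}$$

The fallback episodes have nonnegative total surplus, so their regret is at most $(\Delta_b+\alpha_b)N$. Hence

$$R(K)\le K\eta(K)+3D+\Delta_bN. \tag{10}$$

Now fix a scheduled pair $(k,T)$ with $T\ge8$ that satisfies (8) and $\tilde\eta(k)\le\Delta_b/2$. We claim that, outside a further event of probability $\delta$,

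$$\Delta_bN\le32L^2kT\Delta_b+5D. \tag{11}$$

This is trivial if $kT>K$. Otherwise write $kT=2^\ell L$, so that $\ell+1\le2L$. The schedule completes all repetitions of this pair within

$$\sum_{i\le\ell}(i+1)\cdot2L\cdot2^{i+1}L\le16L^2kT$$

trial episodes. By Lemma B.2, one repetition succeeds except with probability $2^{-2L}\le\delta$. Thus $\hat A\ge\Delta_b/2$ after $32L^2kT$ fallback episodes. Counting the later contributions of the incumbent gives $(N-1-32L^2kT)\Delta_b/4\le D$, which implies (11).

Let $\kappa=K/T^\star$. By (10), it suffices to show that $\Delta_bN=O(L^3K\tilde\eta(\kappa))$. This is immediate if $\Delta_b\le12\tilde\eta(\kappa)$, so assume the opposite. Then $\tilde\eta(\kappa/36)<\Delta_b/2$. Since $\tilde\eta\ge9$ on $(0,L]$, we have $\kappa>36L$. Let $k_0$ be the smallest number $2^iL$ with $\tilde\eta(k_0)\le\Delta_b/2$. Then

$$2L\le k_0\le\kappa/18,\qquad \Delta_b<2\tilde\eta(k_0/2)\le3\tilde\eta(k_0).$$

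By (4), one of two cases holds.

*Case 1: $\psi(T^\star)\le\bar\alpha T^\star=\alpha_bT^\star+1/\kappa$.* Let $T$ be the power of two in $[64LT^\star,128LT^\star)$. The pair $(k_0,T)$ satisfies (8), and

$$k_0T\Delta_b\le3Tk_0\tilde\eta(k_0)\le3T\kappa\tilde\eta(\kappa)\le384LK\tilde\eta(\kappa).$$

The claim follows from (11).

*Case 2: $\eta(\kappa)\le\bar\alpha T^\star$.* This says that $\kappa\eta(\kappa)\le\alpha_bK+1$. Since $\kappa\eta(\kappa)\ge\sqrt\kappa\ge2$, we get $\alpha_bK\ge\kappa\eta(\kappa)/2$. The terms of $D$ with $j>\kappa$ vanish. For $j\le\kappa$,

$$\Delta_b\,j\big(\tilde\eta(j)-\Delta_b\big)_+\le j\tilde\eta(j)^2/4\le\kappa\tilde\eta(\kappa)^2/4.$$

Also $\Delta_b\le1\le\kappa\tilde\eta(\kappa)^2/81$. Hence $\Delta_bD\le\kappa\tilde\eta(\kappa)^2$, and (9) gives $\Delta_bN\le3\Delta_bD/\alpha_b\le486LK\eta(\kappa)$. ∎

**Remark.** In the setting of (6), $k_0=O(LC/\Delta_b^2)$ and $D=O(LC/\Delta_b)$. Condition (8) holds for a power of two $T=O(\min\{(Lv^\epsilon/\alpha_b)^{1/(1+\epsilon)},v(16k_0)^{1/\epsilon}\})$. Then (10) and (11) give (6) with probability at least $1-3\delta$.

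## C Lower Bounds

### C.1 Construction

Let $\Lambda=900L$. Let $\bar T=T^\star$ in part (a) and $\bar T=T^\circ$ in part (b). If $\bar T>8$, set

$$T=\bar T/2,\qquad k=K/T,\qquad\gamma=\eta(k)/\Lambda,\qquad p=M/(k\Lambda),\qquad m=\lceil12M\rceil,$$

where $(M,w)=(\bar\alpha K,0)$ in (a) and $(M,w)=(1,\gamma)$ in (b). In both parts $M\ge1$. The condition defining $\bar T$ fails at $T$, which gives

$$p\le\psi(T),\qquad p\le\bar\alpha T/\Lambda<\gamma. \tag{12}$$

If $\bar T\le8$, which we call the *degenerate case*, set $T=4$, $\gamma=\eta(K)/\Lambda$, $p=w=0$ and $m=K+1$. In all cases,

$$\gamma\ge\eta(K/\bar T)/(3\Lambda). \tag{13}$$

**MDPs.** Let $S=\lceil512K^2\log(8K)\rceil$. Identify $\{\pm1\}^S$ with the field $\mathbb F$ of size $2^S>2m$. The family is indexed by the polynomials $\phi$ over $\mathbb F$ of degree less than $m$, and we write $\theta=\phi(0)$. In an episode, the agent sees a uniform state $s\in\{1,\dots,S\}$ and takes one of four actions.

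- An action $u\in\{\pm1\}$ gives a Bernoulli reward with mean $\bar r(1+\gamma u\theta_s)$, where $\bar r=1/(2(1-p/T-w))\in[0.5,0.51]$.
- *Idle* gives reward $0$.
- *Probe* gives reward $0$ and leads to the final state $(y,\phi(y))$, called a *share*, with $y$ uniform in $\mathbb F\setminus\{0\}$.

**Policies.** The class $\Pi$ consists of the following policies.

- $\pi_b$ probes with probability $p/T$, idles with probability $w$, and otherwise picks $u$ uniformly.
- $\pi_{\rm pr}$ probes with probability $p$, idles with probability $2w$, and otherwise picks $u$ uniformly.
- For $\vartheta\in\{\pm1\}^S$, $\pi_\vartheta$ probes and idles like $\pi_b$, and otherwise picks $u=\vartheta_s$ with probability $3/4$.

Then $J_b=1/2$, the policy $\pi_\theta$ is optimal in $\Pi$, and $\Delta_b=\gamma/4$. For any policy $\rho$, let $P(\rho)$ and $I(\rho)$ be its probabilities of probing and idling, and let $g(\rho)=\frac1S\sum_s\theta_s(\rho(1|s)-\rho(-1|s))$. Then

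$$J(\rho)-J_b=\bar r\,\big(p/T+w-P(\rho)-I(\rho)+\gamma g(\rho)\big). \tag{14}$$

### C.2 The assumptions hold

**Assumption 2.** Between any two policies of $\Pi$, the likelihood ratio is at most $4$, except when $\pi_{\rm pr}$ probes. That event has probability $p$ and ratio at most $T$. Hence $E_{T'}\le p\,\mathbf 1\{T'<T\}\le\psi(T')$ for all $T'\ge4$, by (12).

The same observation gives $d_{1+\epsilon}^\epsilon\le4^\epsilon+pT^\epsilon$ for every pair. For $v\ge8$, run the construction with $\psi(T)=\min\{1,(v^\epsilon-4^\epsilon)/T^\epsilon\}$. Then $d_{1+\epsilon}\le v$ for every pair. Since $v^\epsilon-4^\epsilon\ge(1-2^{-\epsilon})v^\epsilon$, the resulting lower bound matches (5).

**Assumption 1.** In the degenerate case the learner plays $\pi_b$, whose gap is at most $\eta(K)$. Otherwise it plays $\pi_{\rm pr}$ until it has $m$ distinct shares, interpolates $\phi$, and then plays $\pi_\theta$.

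Each episode of the first phase yields a new share with probability at least $p/2$. By a Chernoff bound, except with probability $e^{-L}\le\delta$, this phase lasts at most

$$n_1=\lceil16mL/p\rceil\le221L\Lambda k$$

episodes. By (14), each of them has regret at most

$$2\gamma=2\eta(k)/\Lambda\le\eta(k)/\sqrt{221L\Lambda}\le\eta(n_1).$$

The regret after $j$ episodes is therefore at most $\min\{j,n_1\}\,\eta(n_1)\le j\eta(j)$.

### C.3 Proof of Theorem 4.2

Draw $\phi$ uniformly. Let $\sigma$ be the episode of the $m$-th probe, with $\sigma=\infty$ if there is none.

Fix $l\le K$ and condition on a history before episode $l$ with fewer than $m$ probes, including the algorithm's randomness. Every value of $\theta$ is consistent with the observed shares through the same number of polynomials. The rewards depend only on the coordinates of $\theta$ at visited states. The remaining coordinates are therefore independent uniform signs.

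Visited states contribute at most $K/S\le1/(16K)$ to $g(\pi_l)$. By Hoeffding's inequality, $g(\pi_l)>1/(8K)$ has conditional probability at most $e^{-S/(512K^2)}\le1/(8K)$. Hence the event

$$\mathcal G=\big\{\text{(1) holds, and }g(\pi_l)\le1/(8K)\text{ for all }l\le\min\{\sigma,K\}\big\}$$

has probability at least $3/4$.

We next show that $\mathbb P(\mathcal G,\ \sigma\le K)\le1/4$. In the degenerate case $\sigma>K$ always. Otherwise, on this event, (1) and (14) give

$$\sum_{l\le\sigma}\big(P(\pi_l)+I(\pi_l)-p/T-w\big)\le2\alpha_bK+1\le2\bar\alpha K. \tag{15}$$

In (a), this yields $\sum_{l\le\sigma}P(\pi_l)\le kp+2M\le3M$.

In (b), let $\omega_l$ be the weight of $\pi_{\rm pr}$ in the mixture $\pi_l$. The $l$-th summand of (15) is at least $\gamma\omega_l$. By (12), $\sum_{l\le\sigma}\omega_l\le2\bar\alpha K/\gamma\le2k\Lambda$. So again $\sum_{l\le\sigma}P(\pi_l)\le kp+2pk\Lambda\le3M$.

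Let $Z$ count the probes made in episodes $l$ with $\sum_{i\le l}P(\pi_i)\le3M$. This condition is determined before episode $l$ is played, so $\mathbb EZ\le3M$. On $\mathcal G\cap\{\sigma\le K\}$ we have $Z\ge m\ge12M$, and Markov's inequality gives the claimed bound.

Thus $\mathcal G\cap\{\sigma>K\}$ has probability at least $1/2$. In every episode, $p/T+w-P(\pi_l)-I(\pi_l)\le\gamma/4$. Indeed, in (a) we have $w=0$ and $p/T\le\gamma/4$, and in (b) the expression is nonpositive for every mixture of policies in $\Pi$. On this event, (14) therefore gives

$$J^\star-J(\pi_l)\ge\frac\gamma4-0.51\Big(\frac\gamma4+\frac\gamma8\Big)\ge\frac\gamma{20}\qquad\text{for all }l\le K.$$

By averaging, there is a polynomial $\phi$ for which $R(K)\ge K\gamma/20$ with probability at least $1/2$. Together with (13), this proves both parts. ∎
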